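# Optimal Model-assisted Inference for Local Average Treatment Effects with Many-valued Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the local average treatment effect between two values of an ordered instrument. The instrument has $J\to\infty$ values or is continuous, the treatment is ordered, and the covariates are high-dimensional. Coverage is required under the instrumental variable assumptions and an $s$-sparse instrument propensity score model with $p$ regressors. No smoothness or sparsity is imposed on the treatment and outcome regressions. For interior instrument values, we show that the best possible length at regular laws is, up to a logarithmic factor in the second term,
$$\min\{(J/n)^{1/2},\,n^{-1/3}\}+\min\{J^{1/2}\tau,\ \tau^{5/6}\},\qquad \tau=s\log p/n .$$
Thus monotonicity gives shrinking intervals even for a continuous instrument, and the familiar threshold $n^{1/2}$ for $s\log p$ rises to $n^{3/5}$. Below the threshold, we find the exact efficiency bound for finite-valued outcomes and attain it by convex programming. For a binary treatment and the two extreme instrument values, the optimal interval is asymptotically at least 29% shorter than the semiparametrically efficient Wald interval when $n^{1/3}\ll J\ll n$.

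## 1 Introduction

Many instruments, such as distances, prices and lottery ranks, are ordered and take many values. Under monotonicity, each pair of values identifies a local average treatment effect (LATE) (Imbens & Angrist 1994; Angrist & Imbens 1995). Often the instrument is credible only after adjustment for many covariates.

For a binary instrument and treatment, Sun & Tan (2020) developed *model-assisted* intervals. These rely on a model for the instrument propensity score, while the treatment and outcome models may be wrong. Their theory requires $s\log p=o(n^{1/2})$, and they left multi-valued instruments and treatments as an open problem.

The direct extension applies augmented inverse probability weighting (AIPW) to the two values being compared. Its interval has length of order $(J/n)^{1/2}$, and it is unavailable for a continuous instrument. Smoothing over neighboring values helps, but ordinarily makes coverage depend on assumptions about the outcome regression. Avoiding such assumptions is the purpose of model-assisted inference.

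In this article, we determine what can be achieved without them. Monotonicity is used twice. First, it allows outcomes to be borrowed from neighboring instrument values with a bias of known sign. We show that the best such borrowing is optimal among all valid procedures, including the constant. Second, it allows the bias from the estimated propensity score to be corrected over a much wider window. The resulting error is controlled by the proportion of compliers in that window, which can itself be estimated. This takes inference beyond $s\log p=o(n^{1/2})$, and a lower bound shows that the new exponent is sharp.

The table gives the resulting regimes, omitting a factor $(\log n)^{1/5}$ in the last column.

| Values compared | Number of values | Optimal length below the threshold | Threshold for $s\log p$ |
|---|---|---|---|
| interior or extreme | $J\lesssim n^{1/6}$ | $(J/n)^{1/2}$, Wald variance | $n^{1/2}$ |
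| interior or extreme | $n^{1/6}\lesssim J\ll n^{1/3}$ | $(J/n)^{1/2}$, Wald variance | $n^{2/5}J^{3/5}$ |
| interior | $J\gtrsim n^{1/3}$, or continuous | $n^{-1/3}$ | $n^{3/5}$ |
| extreme | $n^{1/3}\ll J\ll n$ | $(J/n)^{1/2}$, one-sided variance | $n^{2/5}J^{3/5}$ |

**Related work.** Tan (2006) and Frölich (2007) developed weighting estimators and efficiency theory for LATEs with covariates. Sun & Tan (2020) build on the calibrated estimation of Tan (2020). Wang & Shah (2024) and Liu et al. (2023) removed sparsity conditions on the misspecified model, the latter also for the LATE. These high-dimensional results concern binary assignments and require $s\log p=o(n^{1/2})$. Our program (10) adapts the correction of Wang & Shah. The pooled response (9) and the allowance for its error appear to be new.

For continuous instruments, Kennedy et al. (2019) estimate projections of the effect curve on a working model. Westling et al. (2020) obtain cube-root limits for a monotone dose-response curve. Those limits are pointwise and assume differentiability. With a wrong outcome model they need propensity errors $o_p(n^{-1/3})$, which for the Lasso means $s\log p=o(n^{1/3})$.

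One-sided averaging for a monotone function is classical (Dümbgen 2003; Cai et al. 2013). The duality between bias–variance optimization and least favorable laws comes from Donoho (1994) and Armstrong & Kolesár (2018); see also Rieder (2014) on tangent cones. Our sparse mixture argument follows the strategy of Cai & Guo (2017).

## 2 Background

### 2.1 Structural assumptions and target parameter

We observe $n$ independent copies of $(Y,D,Z,X)$. Here $Z\in\{1,\dots,J\}$, $D\in\{0,\dots,\bar d\}$, and $Y$ takes values in a finite subset of $[0,1]$ containing 0 and 1. The set $\mathcal W$ of values of $W=(D,Y)$ is fixed, whereas $J$ and the law may vary with $n$. Remark 1 treats continuous instruments and outcomes.

Let $D(z)$ and $Y(d)$ be potential treatments and outcomes, and put $W(z)=(D(z),Y(D(z)))$. We assume:

- (a) Unconfoundedness: $\{W(z)\}_{z\le J}$ is independent of $Z$ given $X$.
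- (b) Exclusion and consistency: $W=W(Z)$.
- (c) Monotonicity: $D(1)\le\dots\le D(J)$.

For given $a<b$, the target is
$$\theta=E\{Y(D(b))-Y(D(a))\}/\delta,\qquad \delta=E\{D(b)-D(a)\}>0. \tag{1}$$
This is the LATE for a binary treatment and the average causal response in general. It lies in $[-1,1]$.

Let $P_z=P_z(x)\in\mathbb R^{\mathcal W}$ be the law of $W$ given $Z=z$ and $X=x$. For a function $R$ on $\mathcal W$, write $\psi(R)=E\langle R,P_b-P_a\rangle$. Then $\psi(d)=\delta$ and $\psi(y-\vartheta d)=\delta(\theta-\vartheta)$.

Order $\mathcal W$ by setting $(d,y)\preceq(d',y')$ if $d<d'$ or the two pairs coincide. Let $\mathcal K$ be the cone of increasing functions, and call $U$ an upper set if $1_U\in\mathcal K$. The path $W(z)$ is increasing, so
$$\langle\phi,P_{z+1}-P_z\rangle\ge0\qquad(\phi\in\mathcal K,\ z<J). \tag{2}$$
For a binary treatment these are the testable implications in Kitagawa (2015).

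Conversely, (2) implies that $P_z$ and $P_{z+1}$ have an ordered coupling (Strassen 1965). Join these couplings into a Markov chain, and let $Y(d)$ be the outcome on the path at treatment level $d$, or zero if that level is skipped. Hence every law satisfying (2) is compatible with (a)–(c).

### 2.2 Modeling assumptions and existing intervals

The instrument propensity score $\pi_z(x)=P(Z=z\mid X=x)$ follows the model
$$\pi_z(x)\propto\pi^0_z\exp\{\zeta_z^{\rm T}\gamma^{*\rm T}f(x)\}. \tag{3}$$
The probabilities $\pi_z^0$, scores $\zeta_z\in[-1,1]^q$ and regressors $f(x)\in[-1,1]^p$ are known, and $\gamma^*$ is a $p\times q$ matrix. The dimension $q$ is fixed, and the first coordinate of $\zeta_z$ is $z/J$. This family extends logistic regression and includes discretized truncated normal regression.

Throughout, $c_0>0$ is a small fixed constant, $|\cdot|$ is the maximum norm, and $\|\cdot\|$ is the $L_1$ norm on $\mathbb R^{\mathcal W}$.

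**Assumption 1.**

- (i) Model (3) holds, with $c_0\le J\pi^0_z\le c_0^{-1}$ and $\mathrm{var}_{\pi^0}(\zeta)\succeq c_0I$.
- (ii) $\gamma^*$ has at most $s$ nonzero entries, for a given $s\ge1$, and $|\gamma^{*\rm T}f(X)|\le c_0^{-1}$.
- (iii) For every unit vector $u$, $u^{\rm T}f(X)$ has second moment at least $c_0$ and sub-Gaussian norm at most $c_0^{-1}$.
- (iv) $p\ge n$ and $s\log p\le n^{1-c_0}$.

**Assumption 2.** $J\to\infty$, and one of the following holds.

- (I) Interior values: $\min(a,b-a,J-b)\ge c_0J$. Put $h=\max(J^{-1},n^{-1/3})$.
- (E) Extreme values: $(a,b)=(1,J)$ and $J=o(n)$. Put $h=J^{-1}$.

In either case put $\rho=(nh)^{-1/2}$. Both $h$ and $\rho$ tend to zero.

Let $\mathcal M_n$ contain all laws satisfying (a)–(c), $\delta>0$ and Assumption 1. It allows arbitrarily weak instruments and regressions that jump anywhere. A lower confidence limit $L$ is *honest* if
$$\limsup_n\sup_{P\in\mathcal M_n}P\{L>\theta(P)\}\le\alpha,$$
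where $\alpha\in(0,1/2)$ is fixed. Upper limits follow on replacing $Y$ by $1-Y$, so we discuss the excess length $\theta-L$.

We assess length at regular laws. An array $(P_z)$ is *regular* if, for all $z$, $w$ and upper sets $U\ne\emptyset,\mathcal W$,
$$P_z(w)\ge c_0,\qquad \|P_{z+1}-P_z\|\le (c_0J)^{-1},\qquad P_{z+1}(U)-P_z(U)\ge c_0/J. \tag{4}$$
An example is $P_z(d,y)\propto e^{dz/J}$. A law in $\mathcal M_n$ is regular if (4) holds for almost every $x$. Regularity is never assumed for coverage.

Applying (4) to the increasing functions $d$ and $d\pm y$ shows that $\delta$ and $1-|\theta|$ are bounded away from zero at regular laws. With $R=y-\theta d$, the efficient AIPW estimator then has variance asymptotic to $V_{\rm W}/(n\delta^2)$, where
$$V_{\rm W}=\sum_{z\in\{a,b\}}E\{\mathrm{var}_{P_z}(R)/\pi_z\}\asymp J .$$

## 3 Methods and theory

### 3.1 Monotone borrowing and pooled calibration

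Fix $x$ and $R$. Take $\phi_1,\dots,\phi_{J-1}\in\mathcal K$ and $\phi_0=\phi_J=0$, and define
$$G_z=(1\{z=b\}-1\{z=a\})R+\phi_z-\phi_{z-1}. \tag{5}$$
Summation by parts gives
$$\sum_z\langle G_z,P_z\rangle=\langle R,P_b-P_a\rangle-B(\phi),\qquad B(\phi)=\sum_{z<J}\langle\phi_z,P_{z+1}-P_z\rangle . \tag{6}$$
By (2), $B(\phi)\ge0$ under every law in the model. AIPW estimation with the outcomes $G_z$ therefore errs in the safe direction. Its conditional variance is $V(\phi)=\sum_z\mathrm{var}_{P_z}(G_z)/\pi_z$. We balance bias and variance through the quadratic program
$$\ell_\lambda(x)=\min_\phi\{B(\phi)+V(\phi)/(2\lambda)\}. \tag{7}$$

Fix a level $\beta\in(\alpha,1)$ for the quantile of excess length to be minimized, such as $\beta=1/2$. Put $c_*=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)$ and $\varepsilon=c_*n^{-1/2}$.

Split the data into two subsamples of size $n_0\in[n/\log n,\,n/4]$ and a main sample of size $N=n-2n_0$. The halves of the main sample are subsamples 3 and 4. Write $\tilde E_j$ for averages over subsample $j$, and $\tilde E$ for averages over the main sample. Let $K_0,K_1,K_2$ be sufficiently large constants, chosen in that order, and set
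$$\tau_0=\frac{s\log p}{n_0},\qquad H=\Big(\frac{\tau_0}{\log n}\Big)^{1/3},\qquad r_n=\frac{\tau_0}{(h\vee H)^{1/2}}=\min\{\tau_0h^{-1/2},\ \tau_0^{5/6}\log^{1/6}n\}.$$

**Initial fits.** On subsample 1, fit (3) by maximum likelihood with Lasso penalty $K_0(\log p/n_0)^{1/2}\|\gamma\|_1$. Obtain $\hat\pi_z(x)$ after clipping each coordinate of $\hat\gamma^{\rm T}f(x)$ at $\pm(c_0^{-1}+1)$. Define $\tilde\zeta_z=\zeta_z-\sum_{z'}\hat\pi_{z'}\zeta_{z'}$ and $\hat\Sigma=\sum_z\hat\pi_z\tilde\zeta_z\tilde\zeta_z^{\rm T}$.

On the same subsample, obtain any pilot $\hat\theta\in[-1,1]$ and any working array $\hat P_z(x)$, for example from treatment and outcome regressions. Where the working array is not regular, replace it by a fixed regular array.

**Borrowing.** For each of $R=y-\hat\theta d$, $R=d$ and $R=-d$, solve (7) with $(\hat P,\hat\pi)$, obtaining the value $\hat\ell_\lambda$. For the first choice, select $\lambda\in[n\rho/K_1,K_1n\rho]$ to minimize $\tilde E_2\hat\ell_\lambda+\lambda\varepsilon^2/2$. For the others take $\lambda=n\rho$. From the solution $\hat\phi$, form
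$$g_z=\frac{G_z-\langle G_z,\hat P_z\rangle}{\hat\pi_z},\qquad A=\sum_z\langle G_z,\hat P_z\rangle+g_Z(W), \tag{8}$$
with all functions evaluated at $X$.

**Calibration.** If $H\le h$, use the pseudo-response $\tilde Y=\tilde\zeta_Zg_Z(W)$ and set $\hat\kappa=0$. If $H>h$, define windows $I_e=\{z:|z-e|\le K_2JH\}$ and use
$$\tilde Y=\sum_{e\in\{a,b\}}\frac{1\{Z\in I_e\}}{\hat\pi(I_e)}\sum_{z\in I_e}\hat\pi_z\tilde\zeta_zg_z(W). \tag{9}$$
Thus each observation in a window stands in for every instrument value in it.

In this second case, let $I_e^+$ be the $\lceil JH\rceil$ values starting at $\max I_e$, and $I_e^-$ those ending at $\min I_e$. All sets are intersected with $\{1,\dots,J\}$. Measure compliance within the windows by
$$\hat\kappa=\sum_{e\in\{a,b\}}\tilde E\Big[\frac{D1\{Z\in I_e^+\}}{\hat\pi(I_e^+)}-\frac{D1\{Z\in I_e^-\}}{\hat\pi(I_e^-)}\Big].$$

In both cases, choose vectors $\mu_i\in[-K_2,K_2]^q$ for the units of subsample 4 by the linear program
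$$\min_\mu\ \big|\tilde E_3(f\tilde Y^{\rm T})-\tilde E_4(f\mu^{\rm T})\big|, \tag{10}$$
and put $\hat\psi(R)=\tilde EA-\tilde E_4(\mu^{\rm T}\hat\Sigma^{-1}\tilde\zeta_Z)$.

**Confidence limit.** Let $M_n\to\infty$ slowly enough that $M_n\{r_n+(\tau_0\log n)^{1/2}+\rho+h^{1/2}\}\to0$. Define the allowance
$$\hat r=r_n+(\tau_0\log n)^{1/2}(|\hat\kappa|+\rho)+\rho^2+n^{-1/2}.$$
With $\hat\sigma$ the sample standard deviation of $A$ for $R=y-\hat\theta d$, let
$$\underline\psi=\hat\psi(y-\hat\theta d)-\Phi^{-1}(1-\alpha)\hat\sigma N^{-1/2}-M_n\hat r,$$
$$\mathcal D=\big[\hat\psi(d)-M_n(\rho+\hat r),\ -\hat\psi(-d)+M_n(\rho+\hat r)\big].$$
Our limit is
$$\hat L=\inf\{\vartheta\in[-1,1]:\ t(\vartheta-\hat\theta)\ge\underline\psi\text{ for some }t\in\mathcal D\}, \tag{11}$$
with $\inf\emptyset=1$.

**Theorem 1.** *Suppose that Assumptions 1–2 hold.*

*(i) The limit $\hat L$ is honest, whatever the pilot and the working array.*

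*(ii) Along regular laws with $M_n(\hat\theta-\theta)=o_p(1)$, we have $(\theta-\hat L)_+=O_p(\rho+M_nr_n)$, whatever the working array.*

The pilot condition is mild. At regular laws, a ratio of inverse probability weighted contrasts over $\lceil Jn^{-1/3}\rceil$ values adjoining $a$ and $b$ converges at a polynomial rate.

**Remark 1** (On continuous variables). Any outcome in $[0,1]$ can be rounded to a fixed grid by independent unbiased randomization. This preserves (a)–(c) and $\theta$, so Theorem 1 applies.

For an instrument on $[0,1]$, suppose (3) holds as a density, with Lipschitz $\pi^0$ and $\zeta$, and let $a,b$ be interior. Use $J=n^2$ equal bins. Assign the conditional laws $P_a$ and $P_b$ to the bins containing $a$ and $b$, and use the discrete version of (3). This preserves (2) and $\theta$, and changes the law of the binned sample by $O(n/J)$ in total variation. Conversely, discrete arrays extend to step functions of $z$, which approximate a Lipschitz array with the same error. Hence the upper and lower bounds for case (I) carry over.

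### 3.2 Theoretical analysis

We first explain the two rates informally. Borrowing over a window of probability $h$ gives a bias of order $h$ and a standard error $(nh)^{-1/2}$. These balance at $n^{-1/3}$.

Next, the propensity score has an error of size $\tau^{1/2}$ in an unknown sparse direction. It causes bias when the outcome regression at $a$ or $b$ depends on that direction. Data in a window of probability $H$ determine this dependence to within $(\tau/H)^{1/2}$. Monotonicity bounds its change across the window by the proportion of compliers there, which is of order $H$. These balance at $\tau^{1/3}$, leaving a bias of order $\tau^{1/2+1/3}$.

For the exact constant, take $R=y-\theta d$ and the true $(P,\pi)$, and define
$$\omega_n=\inf_{\phi(\cdot)}\big[EB(\phi)+\varepsilon\{EV(\phi)\}^{1/2}\big]=\inf_{\lambda>0}\{E\ell_\lambda(X)+\lambda\varepsilon^2/2\}. \tag{12}$$
Measure the error of the working array by
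$$\mathrm{err}(x)=\max_z\|\hat P_z-P_z\|+J\max_{z<J}\|(\hat P_{z+1}-\hat P_z)-(P_{z+1}-P_z)\|.$$

**Theorem 2** (Efficiency bound). *Suppose that Assumptions 1–2 hold. Along any sequence of regular laws, $\omega_n\asymp\rho$, and the following hold for every $\eta\in(0,1)$.*

*(i) Every honest limit $L$ satisfies*
$$\limsup_nP\{\theta-L\le(1-\eta)\omega_n/\delta\}\le\beta .$$
*This remains true if the law of $(Z,X)$ is known.*

*(ii) If $n_0=o(n)$, $M_nr_n=o(\rho)$, $M_n(\hat\theta-\theta)=o_p(1)$ and $\int\mathrm{err}\,dP_X=o_p(1)$, then*
$$\liminf_nP\{\theta-\hat L\le(1+\eta)\omega_n/\delta\}\ge\beta .$$

The working array needs only to be consistent, at no particular rate. To compare the bound with the Wald interval, define
$$V_\pm=\sum_{z\in\{a,b\}}E\Big\{\pi_z^{-1}\min_{\phi\in\mathcal K}\mathrm{var}_{P_z}(\pm R-\phi)\Big\}.$$

**Proposition 1.** *In the setting of Theorem 2, the following hold.*

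*(i) If $J=o(n^{1/3})$, then $\omega_n=\varepsilon V_{\rm W}^{1/2}$ for large $n$.*

*(ii) In case (I) with $J\gg n^{1/3}$, we have $\omega_n\asymp n^{-1/3}=o(\varepsilon V_{\rm W}^{1/2})$.*

*(iii) In case (E) with $J\gg n^{1/3}$, we have $\omega_n\sim\varepsilon V_+^{1/2}$. The bound for upper limits is asymptotic to $\varepsilon V_-^{1/2}$. For a binary treatment, $V_++V_-\le V_{\rm W}$.*

In the last situation, the two optimal median excess lengths sum to at most $2^{-1/2}+o(1)$ times the length of the Wald interval. Our final result shows that the exponents in $r_n$ cannot be improved.

**Theorem 3** (Cost of sparsity). *Suppose that Assumptions 1–2 hold, $p\ge s^3$, and $f(x)=x$ on $\{-1,1\}^p$. Put $\tau=s\log p/n$. There is $c>0$ such that, for every honest limit $L$, some sequence of regular laws satisfies*
$$\liminf_nP\big[\theta-L\ge c\min\{J^{1/2}\tau,\ \tau^{5/6}\}\big]\ge1-\alpha .$$

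**Remark 2** (On the sparsity threshold). The minimum in Theorem 3 equals $\min(\tau h^{-1/2},\tau^{5/6})$. With $n_0=\lfloor n/4\rfloor$, Theorem 1 matches it within the factor $M_n\log^{1/6}n$, where $M_n$ may diverge arbitrarily slowly. The requirements $n_0=o(n)$ and $M_nr_n=o(\rho)$ can both be met whenever
$$s\log p=o\big(\max\{n^{1/2},\ n^{2/5}h^{-3/5}(\log n)^{-1/5}\}\big).$$
Conversely, Theorem 3 rules out length $O_p(\rho)$ over regular laws when $s\log p\gg\max(n^{1/2},n^{2/5}h^{-3/5})$. This gives the table in Section 1.

## 4 Conclusion

With an ordered instrument, the assumptions that identify the LATE also support inference across many instrument values. They determine an exact efficiency bound and permit denser propensity score models than in the binary case.

Some questions remain. The upper and lower bounds above the sparsity threshold differ by a logarithmic factor. The exact constant is proved only for finite-valued outcomes. The order of the instrument, the baseline $\pi^0$ and an upper bound on the sparsity are taken as known. Our results are asymptotic, and the practical choice of the tuning constants needs numerical study.

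# Supplementary Material: Technical details

Throughout, $n$ is large. Constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$, $J$, $x$ or the law. Both $\pi_z$ and $\hat\pi_z$ are of order $1/J$.

Every $\phi\in\mathcal K$ is a constant plus a nonnegative combination of indicators of upper sets. Hence, for a regular array,
$$B(\phi)\asymp J^{-1}\sum_z(\max\phi_z-\min\phi_z). \tag{S1}$$

## I.1 Optimization lemmas

In Lemmas 1–2, fix a regular array $P$, probabilities $\pi_z\asymp1/J$ and a function $R$ bounded by a constant. The lemmas apply to both true and fitted quantities.

By (S1) and strict convexity modulo constants, (7) has a solution that is unique up to adding a constant to each $\phi_z$. Once normalized, it is continuous in $(P,\pi,R,\lambda)$, hence measurable in $x$. At the solution define
$$g_z=(G_z-\langle G_z,P_z\rangle)/\pi_z,\qquad v_z(w)=-P_z(w)g_z(w)/\lambda .$$

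Call an array $u$ *feasible* if each $u_z$ sums to zero and $P+u$ satisfies (2). By (4), the second requirement holds whenever $\|u_{z+1}-u_z\|\le c_0/J$ for all $z$. Put $\chi^2(u)=\sum_{z,w}\pi_zu_z(w)^2/P_z(w)$.

**Lemma 1.** *The array $v$ is the unique feasible maximizer of $-\langle R,u_b-u_a\rangle-\lambda\chi^2(u)/2$. The maximum is $\ell_\lambda$, and $\chi^2(v)=V/\lambda^2$.*

**Proof.** The derivative of the objective (7) with respect to $\phi_z$, in direction $\phi'$, is $\langle\phi',(P+v)_{z+1}-(P+v)_z\rangle$. It is nonnegative for $\phi'\in\mathcal K$ and zero for $\phi'=\phi_z$. Thus $v$ is feasible. For any feasible $u$, summation by parts and the Cauchy–Schwarz inequality give
$$-\langle R,u_b-u_a\rangle=-\sum_z\langle G_z,u_z\rangle-\sum_z\langle\phi_z,u_{z+1}-u_z\rangle\le V^{1/2}\chi(u)+B\le\ell_\lambda+\frac\lambda2\chi^2(u).$$
At $u=v$ we have $\chi^2(v)=V/\lambda^2$, and both inequalities are equalities. Uniqueness follows from strict concavity. ∎

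**Lemma 2.** *(i) Some $\phi$, not depending on $(P,\pi)$, has $B(\phi)\lesssim\rho$ and $V(\phi)\lesssim1/h$.*

*(ii) For $\lambda\in[n\rho/K_1,K_1n\rho]$, the solution of (7) satisfies*
$$B\lesssim\rho,\qquad V\lesssim1/h,\qquad\max_z\|g_z\|\lesssim1/h,\qquad\sum_z\pi_z\|g_z\|\lesssim1 .$$
*Moreover, $g_z=0$ at distance more than $CJn^{-1/3}$ from $\{a,b\}$.*

**Proof.** (i) If $h=1/J$, take $\phi=0$. Otherwise case (I) holds and $\rho=h>1/J$. Write $R=R^+-R^-$, where $R^-=Cd$ and $R^+=R+Cd$ belong to $\mathcal K$. With $k=\lceil Jh\rceil$, take
$$\phi_z=\{1-(b-z)/k\}_+R^+\quad(z<b),\qquad\phi_z=\{1-(z+1-b)/k\}_+R^-\quad(z\ge b).$$
Add the same construction at $a$, with $R^+$ and $R^-$ exchanged. Only $O(k)$ of the $G_z$ are nonzero, and each is $O(1/k)$. So $B\lesssim k/J\lesssim\rho$ and $V\lesssim J/k\le1/h$.

(ii) Part (i) gives $\ell_\lambda\lesssim\rho$. This yields the bounds on $B$ and $V$, and by Lemma 1,
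$$\sum_z\|v_z\|^2\lesssim J/n. \tag{S2}$$

*Support.* For $k\ge-1$, let $T_k$ be the sum of $\|v_z\|^2$ over points at distance more than $k$ from $\{a,b\}$. Put $m_k^2=T_{k-1}-T_k$.

Fix $0\le k\le(b-a)/4$ and let $j=\max(1,\lceil Jm_k/c_0\rceil)$. Keep $v$ up to distance $k$, and beyond that let it decrease linearly to zero in $j$ steps. If $j\le(b-a)/4$, the new array is feasible and has the same values at $a$ and $b$. Optimality in Lemma 1 then gives $T_k\lesssim(j-1)m_k^2$. If $j>(b-a)/4$, then $m_k\gtrsim1$ and (S2) applies. In both cases,
$$T_k\lesssim Jm_k^3,\qquad\text{and}\qquad T_k=0\ \text{ if }m_k\le c_0/J .$$

Put $t_k=(J^2T_k)^{1/3}$. Whenever $T_k>0$, it follows that $t_{k-1}^3\ge t_k^3+c\max(1,t_k^2)$, and so
$$t_{k-1}\ge t_k+c. \tag{S3}$$
Since $t_{-1}\lesssim Jn^{-1/3}$ by (S2), the support claim follows.

*Maximum.* Because $\lambda\rho\asymp1/h$, it suffices to show $\|v_z\|\lesssim\rho$. If $h=1/J$, use (S2). Otherwise the support lies at distance of order $J$ from both ends. For an upper set $U$, feasibility and (4) give
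$$v_{z-j}(U)-Cj/J\le v_z(U)\le v_{z+j}(U)+Cj/J .$$
Average over $0\le j<\lceil Jh\rceil$ and use (S2). This gives $|v_z(U)|\lesssim h+(nh)^{-1/2}\lesssim\rho$. Every singleton is a difference of two nested upper sets, so $\|v_z\|\lesssim\rho$.

*Sum.* If $h\ge n^{-1/3}$, the support has probability $O(h)$, and the Cauchy–Schwarz inequality suffices.

It remains to treat case (E) with $J>n^{1/3}$. Here $V\lesssim J$ implies that $\phi_1$ and $\phi_{J-1}$ have bounded oscillation. With $k=\lceil J\lambda^{-1/2}\rceil\asymp J\lambda^{-1/2}$, compare the solution with
$$\{1-(z-1)/k\}_+\phi_1+\{1-(J-1-z)/k\}_+\phi_{J-1},\qquad 1\le z<J. \tag{S4}$$
This leaves $G_1$ and $G_J$ unchanged. Therefore the part $V_{\rm in}$ of $V$ from $1<z<J$ satisfies
$$V_{\rm in}/\lambda\lesssim k/J+J/(k\lambda)\lesssim\lambda^{-1/2}.$$
Thus $T_0\lesssim J\lambda^{-3/2}$. By (S3), the inner support has probability $O(\lambda^{-1/2})$. Its contribution to the sum is at most $C(\lambda^{-1/2}V_{\rm in})^{1/2}\lesssim1$. The two endpoints contribute $O(1)$ by the maximum bound. ∎

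Let $\nu\in\mathbb R^{\mathcal W}$ equal $1$ at $(d,y)=(1,0)$, $-1$ at $(0,1)$, and zero elsewhere. Then $\nu(U)\ge0$ for upper sets. At regular laws, $\langle y-\theta d,\nu\rangle=-(1+\theta)\le-c$.

**Lemma 3.** *At regular laws, the second infimum in (12) is attained at some $\lambda\in[n\rho/K_1,K_1n\rho]$, and $\omega_n\asymp\rho$. At this $\lambda$,*
$$E\chi^2(v)=\varepsilon^2,\qquad E\langle R,v_b-v_a\rangle=-\omega_n .$$

**Proof.** Let $F(\lambda)=E\ell_\lambda+\lambda\varepsilon^2/2$. Lemma 2(i) gives $F(n\rho)\le C\rho$, with $C$ independent of $K_1$. For $\lambda\ge K_1n\rho$ we have $F(\lambda)\ge K_1c_*^2\rho/2$.

For small $\lambda$, put $t=K_1^{1/3}\rho$. In case (E), take $u_J=t\nu$ and all other $u_z=0$. In case (I), where $\rho\le h$, take $u_z=t(1-|z-b|/k)_+\nu$ with $k=\lceil2Jt/c_0\rceil$. These arrays are feasible and satisfy $\chi^2(u)\le CK_1\rho^2h$. Lemma 1 gives $\ell_\lambda\ge(cK_1^{1/3}-C)\rho$ for $\lambda\le n\rho/K_1$.

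For large $K_1$, the minimizer therefore lies in the stated interval, and $\omega_n\asymp\rho$. By Lemma 1 and uniqueness, $\ell_\lambda$ is convex in $\lambda$ with derivative $-\chi^2(v)/2$. The equation $F'(\lambda)=0$ gives the first identity. Lemma 1 then gives the second. ∎

## I.2 Probability lemmas

The next two lemmas hold along every sequence in $\mathcal M_n$. Expectations of fitted functions are conditional on subsamples 1–2.

**Lemma 4.** *The entrywise norms satisfy $\|\hat\gamma-\gamma^*\|_2=O_p(\tau_0^{1/2})$ and $\|\hat\gamma-\gamma^*\|_1=O_p\{(s\tau_0)^{1/2}\}$.*

**Proof.** This is the standard Lasso argument. By Hoeffding's inequality, with probability tending to one, every entry of the score at $\gamma^*$ is at most half the penalty level. Work on this event, and suppose the penalized loss at $\gamma^*+u$ is no larger than at $\gamma^*$. Then $\|u\|_1\le4s^{1/2}\|u\|_2$, and the Bregman divergence of the loss is at most $C\tau_0^{1/2}\|u\|_2$.

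By Assumption 1(i)–(ii), that divergence is at least $c\sum_j\tilde E_1\min\{(u_j^{\rm T}f)^2,1\}$, where $u_j$ are the columns of $u$. Take $\|u\|_2=r=C'\tau_0^{1/2}\to0$. For a large constant $M$, Assumption 1(iii) gives $\sum_jE\min\{(u_j^{\rm T}f)^2,M^2r^2\}\ge cr^2$. By symmetrization and contraction, the sample version differs by $O_p(r^2\tau_0^{1/2})$, uniformly over such $u$.

For large $C'$, the upper and lower bounds on the divergence contradict each other. By convexity, $\|\hat\gamma-\gamma^*\|_2\le r$ with probability tending to one. The $L_1$ bound follows. ∎

**Lemma 5.** *For each of the three choices of $R$, let $\sigma^2=\mathrm{var}(A)$, and evaluate $B(\hat\phi)$ at the true array. Then $\sigma\lesssim h^{-1/2}$ and $N^{-1/2}(\hat\sigma-\sigma)=O_p(\rho^2)$. Moreover,*
$$\hat\psi(R)=\psi(R)-EB(\hat\phi)+\sigma N^{-1/2}\xi+O_p(\hat r),$$
*where $\xi$ is standard normal, possibly on an enlarged probability space. Along regular laws, $M_n\hat r=O_p(M_nr_n)+o_p(\rho)$.*

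**Proof.** *Sampling error.* Lemma 2 and $\hat P_z(w)\ge c_0$ give $|A|\lesssim1/h$ and $EA^2\lesssim1/h$ under any true array.

The Wasserstein distance of the standardized sum from the standard normal law is at most $E|A-EA|^3/(\sigma^3N^{1/2})$ (Goldstein 2010). Hence there is a coupling with
$$\tilde EA-EA=\sigma N^{-1/2}\xi+O_p(\rho^2).$$
Also $E(\hat\sigma-\sigma)^2\le E(\hat\sigma^2-\sigma^2)^2/\sigma^2\lesssim1/(h^2N)$. Both conclusions are trivial if $\sigma=0$.

*Propensity score bias.* Put $\Delta=(\hat\gamma-\gamma^*)^{\rm T}f(X)$, so that $E|\Delta|^2=O_p(\tau_0)$. Clipping acts only when $|\Delta|>1$. Thus $\pi_z/\hat\pi_z-1$ is $O(|\Delta|)$ and equals $-\tilde\zeta_z^{\rm T}\Delta+O(|\Delta|^2)$. By (6), (8) and $\sum_z\hat\pi_z\|g_z\|\lesssim1$,
$$EA=\psi(R)-EB(\hat\phi)-E(\Delta^{\rm T}\Gamma)+O_p(\tau_0),\qquad\Gamma=\sum_z\hat\pi_z\tilde\zeta_z\langle g_z,P_z\rangle. \tag{S5}$$

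*Pseudo-response.* Let $\bar\Gamma=E(\tilde Y\mid X)$. Lemma 2 gives $|\bar\Gamma|\le K_2$ and $E|\tilde Y|^2\lesssim1/(h\vee H)$. Set $\kappa(x)=0$ if $H\le h$, and otherwise
$$\kappa(x)=\sum_eE\{D(\max I_e)-D(\min I_e)\mid X=x\}.$$
In the latter case the windows contain the support of $g$, because $H\ge n^{-1/3}$. A unit's value of $W(z)$ changes only when its treatment does. Therefore $\|P_z-P_{z'}\|\le2\kappa(x)$ within each window. In both cases,
$$|\bar\Gamma-\Gamma|\lesssim|\Delta|+\kappa(X). \tag{S6}$$

*Correction.* Since $|f|\le1$, symmetrization and the maximal inequality for Rademacher sums give
$$|\tilde E_3(f\tilde Y^{\rm T})-E(f\bar\Gamma^{\rm T})|+|(\tilde E_4-E)(f\bar\Gamma^{\rm T})|=O_p\Big(\sqrt{\frac{\log p}{n(h\vee H)}}\Big).$$
The choice $\mu_i=\bar\Gamma(X_i)$ is allowed in (10). So $|\tilde E_4(f\mu^{\rm T})-E(f\bar\Gamma^{\rm T})|$ has the same order at the solution. By Lemma 4,
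$$\tilde E_4(\Delta^{\rm T}\mu)=E(\Delta^{\rm T}\bar\Gamma)+O_p(r_n).$$

The $\mu_i$ are bounded and do not depend on the instruments in subsample 4. Also $E(\tilde\zeta_Z\mid X)=-\hat\Sigma\Delta+O(|\Delta|^2)$, and $\hat\Sigma^{-1}$ is bounded. Conditioning on subsample 3 and the covariates of subsample 4 yields
$$\tilde E_4(\mu^{\rm T}\hat\Sigma^{-1}\tilde\zeta_Z)=-E(\Delta^{\rm T}\bar\Gamma)+O_p(r_n+n^{-1/2}). \tag{S7}$$

*Pooling error.* By (S5)–(S7), it remains to bound $E\{|\Delta|\kappa(X)\}$ when $H>h$. Truncating the sub-Gaussian variable $|\Delta|$ at $C(\log n)^{1/2}\|\hat\gamma-\gamma^*\|_2$ gives
$$E\{|\Delta|\kappa(X)\}=O_p\{(\tau_0\log n)^{1/2}E\kappa(X)+n^{-1}\}.$$
Let $\kappa^+=\sum_eE\{E(D\mid Z\in I_e^+,X)-E(D\mid Z\in I_e^-,X)\}$. Monotonicity gives $E\kappa(X)\le\kappa^+$. Each $I_e^\pm$ has conditional probability at least $ch$, so
$$\hat\kappa=\kappa^++O_p(\rho+\tau_0^{1/2}).$$
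Finally, $\tau_0^{1/2}\le H$ and $(\tau_0\log n)^{1/2}H=r_n$. Thus the pooling error is $O_p(\hat r)$.

At regular laws $\kappa^+\lesssim H$. Together with the choice of $M_n$, this gives the last assertion. ∎

## I.3 Proof of Theorem 1

(i) Take any sequence in $\mathcal M_n$. We have $B(\hat\phi)\ge0$ by (2), and $M_n\to\infty$. Lemma 5 therefore gives $P(\delta\in\mathcal D)\to1$ and
$$P\{\underline\psi>\delta(\theta-\hat\theta)\}\le P\{\xi>\Phi^{-1}(1-\alpha)\}+o(1)=\alpha+o(1).$$
If $\delta\in\mathcal D$ and $\underline\psi\le\delta(\theta-\hat\theta)$, then $\theta$ belongs to the set in (11). As the sequence was arbitrary, $\hat L$ is honest.

(ii) Apply (S1) to the true and working arrays. Lemma 2 then gives $B(\hat\phi)\lesssim\rho$ at the true array. By Lemma 5,
$$\sup_{t\in\mathcal D}|t-\delta|=O_p\{M_n(\rho+r_n)\}=o_p(1).$$
Any pair $(\vartheta,t)$ in (11) satisfies
$$t(\theta-\vartheta)\le\delta(\theta-\hat\theta)-\underline\psi+|t-\delta|\,|\theta-\hat\theta|.$$
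Uniformly over these pairs, it follows that
$$t(\theta-\vartheta)\le EB(\hat\phi)+\sigma N^{-1/2}\{\Phi^{-1}(1-\alpha)-\xi\}+O_p(M_nr_n)+o_p(\rho). \tag{S8}$$
Since $\delta\ge c$ and $\sigma N^{-1/2}\lesssim\rho$, the result follows. ∎

## I.4 Proofs of Theorem 2 and Proposition 1

**Theorem 2(i).** Take $\lambda$ and $v$ from Lemma 3. Define $Q$ by keeping the law of $(Z,X)$ and replacing $P_z$ by $P_z+v_z$. Lemma 2 gives $\max_z\|v_z\|\lesssim\rho\to0$, so these are probability vectors. They satisfy (2) by Lemma 1. Thus $Q\in\mathcal M_n$, with
$$\delta(Q)=\delta+O(\rho),\qquad\theta(Q)=\theta-\omega_n/\delta(Q).$$

The variable $dQ/dP-1$ has mean zero and variance $c_*^2/n$, and is uniformly $o(1)$. By Taylor expansion and the Lindeberg theorem, the log likelihood ratio of the sample converges under $P$ to a normal law with mean $-c_*^2/2$ and variance $c_*^2$.

The event $\{L>\theta(Q)\}$ has probability at most $\alpha+o(1)$ under $Q$. By the Neyman–Pearson lemma, its probability under $P$ is at most
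$$\Phi\{c_*-\Phi^{-1}(1-\alpha)\}+o(1)=\beta+o(1).$$
For large $n$, this event contains the one in the statement.

**Theorem 2(ii).** Let $\hat B$ and $\hat V$ denote the fitted versions of $B$ and $V$. Put $\epsilon(x)=\mathrm{err}(x)+\min(|\Delta|,1)$, so that $E\epsilon=o_p(1)$. By (4), the fitted and true values of $P_z(w)$, $\pi_z$ and $P_{z+1}(U)-P_z(U)$ agree within factors $1+C\epsilon(x)$.

The first term of $A$ is bounded, by (6) and Lemma 2. Hence
$$EB(\hat\phi)\le E\hat B(\hat\phi)+o_p(\rho),\qquad\sigma\le\{E\hat V(\hat\phi)\}^{1/2}+o_p(h^{-1/2}).$$
Consequently, at the selected $\hat\lambda$,
$$EB(\hat\phi)+\varepsilon\sigma\le E\hat\ell_{\hat\lambda}+\hat\lambda\varepsilon^2/2+o_p(\rho).$$

The functions $\hat\ell_\lambda/\rho$ are uniformly bounded and uniformly Lipschitz in $\log\lambda$ over the search interval. The law of large numbers on subsample 2 is therefore uniform in $\lambda$. Thus the last bound remains true with $\hat\lambda$ replaced by the $\lambda$ of Lemma 3.

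Let $\phi$ be the true solution at that $\lambda$. Let $\phi'$ be given by Lemma 2(i) for the function $\mathrm{sign}(\theta-\hat\theta)d$. Use $\phi+|\theta-\hat\theta|\phi'$ in the fitted program. Since $\hat B$ is linear and $\hat V^{1/2}$ is a seminorm in $(R,\phi)$, we obtain $E\hat\ell_\lambda\le E\ell_\lambda+o_p(\rho)$. Therefore
$$EB(\hat\phi)+\varepsilon\sigma\le\omega_n+o_p(\rho).$$
On the event $\xi\ge-\Phi^{-1}(\beta)$, which has probability $\beta$, the right side of (S8) is at most $\omega_n+o_p(\rho)$. Since $\omega_n\asymp\rho$, the proof is complete. ∎

**Proposition 1.** For (i), take $\lambda$ from Lemma 3. The array $v$ associated with $\phi=0$ has norm $O\{(J/n)^{1/2}\}=o(1/J)$, so it is feasible. Thus $\phi=0$ satisfies the optimality conditions in the proof of Lemma 1, and
$$\omega_n=V_{\rm W}/(2\lambda)+\lambda\varepsilon^2/2\ge\varepsilon V_{\rm W}^{1/2}\ge\omega_n .$$

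Part (ii) follows from $\omega_n\asymp\rho$ and $V_{\rm W}\asymp J$.

For (iii), note that $G_1=\phi_1-R$ and $G_J=R-\phi_{J-1}$. Dropping all other terms in (12) gives $\omega_n\ge\varepsilon V_+^{1/2}$. Conversely, insert the two minimizers defining $V_+$ into (S4), with $k=\lceil Jn^{-1/3}\rceil$. They have bounded oscillation, so
$$\omega_n\le\varepsilon V_+^{1/2}+O(n^{-1/3})=\varepsilon V_+^{1/2}+o(\rho).$$
The argument for $V_-$ is the same.

For a binary treatment, center $R$ under $P_z$, and let $R_+$ and $R_-$ be its positive and negative parts. The functions $\phi=dR_+-(1-d)R_-$ and $\phi'=dR_--(1-d)R_+$ belong to $\mathcal K$. They satisfy $(R-\phi)^2+(-R-\phi')^2=R^2$, which gives $V_++V_-\le V_{\rm W}$. ∎

## I.5 Proof of Theorem 3

**Construction.** Fix a regular array $(P_z)$ that does not depend on $x$, and a small constant $c_1>0$. Put
$$t=c_1(\log p/n)^{1/2},\qquad k=\lceil J\tau^{1/3}\rceil,\qquad A_0=c_1\min\{(J\tau)^{1/2},\tau^{1/3}\}.$$
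Then $A_0/k\le c_1/J$ and $A_0^2k/J\le2c_1^2\tau$.

For a subset $T\subset\{1,\dots,p\}$ of size $s$, give $(Z,X)$ a probability mass function proportional to
$$\pi_z^0\exp\Big\{t(z/J)\sum_{j\in T}x_j\Big\}.$$
Model (3) holds with $s$ nonzero coefficients, and the law of $Z$ does not depend on $T$. Let $P^T$ combine this design with the array $(P_z)$. All the $P^T$ have the same target $\theta$.

Put $S_T=s^{-1/2}\sum_{j\in T}X_j$ and $m_z=E(\sin S_T\mid Z=z)$. The coordinates of $X$ are independent given $Z$, and $ts^{1/2}\to0$. Hence, uniformly in $z$,
$$m_z=\mathrm{Im}\{\cos s^{-1/2}+\mathrm i\tanh(tz/J)\sin s^{-1/2}\}^s=ts^{1/2}\{c_sz/J+o(1)\},$$
where $c_s=s^{1/2}\sin(s^{-1/2})\cos^{s-1}(s^{-1/2})$ is bounded away from zero. Since $b-a\gtrsim J$, some $e\in\{a,b\}$ satisfies $|E\sin S_T-m_e|\gtrsim\tau^{1/2}$. Differentiating the tilted mean also gives $|m_{z+1}-m_z|\le ts^{1/2}/J$.

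Let $Q^T$ have the same design and the array
$$P_z\pm A_0(1-|z-e|/k)_+(\sin S_T-m_z)\,\nu .$$
The perturbation is uniformly $o(1)$, and its increments have norm at most $Cc_1/J$. For small $c_1$, the array therefore consists of probability vectors satisfying (2). Since $|\langle y-\theta d,\nu\rangle|\ge c$, the sign can be chosen so that
$$\theta(Q^T)\le\theta-cA_0\tau^{1/2}. \tag{S9}$$

**The mixtures are indistinguishable.** Let $P^0$ have the same law of $(Z,W)$ as $P^T$, with $X$ independent and uniform on $\{-1,1\}^p$. This law is only a reference measure. Define
$$l_T=\prod_{j\in T}\{1+x_j\tanh(tz/J)\},\qquad F_T=l_T(\sin S_T-m_z).$$
Under $P^0$, given $Z=z$, the function $F_T$ has mean zero and bounded second moment. It is symmetric in the coordinates in $T$. Let $\hat F_i$ be its common Fourier–Walsh coefficient of degree $i$. For $j=|T\cap T'|$,
$$E^0(F_TF_{T'}\mid Z)=\sum_{i\ge1}\binom ji\hat F_i^2\le\frac js\sum_{i\ge1}\binom si\hat F_i^2\le\frac{Cj}s .$$

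Because $\nu$ sums to zero, the cross terms in the product of likelihood ratios vanish. Thus
$$E^0\Big(\frac{dQ^T}{dP^0}\frac{dQ^{T'}}{dP^0}\Big)\le e^{jt^2}+CA_0^2\frac kJ\frac js\le\exp(Cc_1^2j\log p/n).$$
The same bound holds for $P^T$ and $P^{T'}$.

Draw $T$ and $T'$ independently and uniformly. The moment generating function of the hypergeometric variable $j$ is bounded by that of the corresponding binomial. If $Cc_1^2<1/3$, then $p\ge s^3$ gives
$$E\,p^{Cc_1^2j}\le\exp(s^2p^{Cc_1^2-1})\to1 .$$
The uniform mixtures of $(P^T)^n$ and of $(Q^T)^n$ therefore have vanishing chi-squared divergence from $(P^0)^n$. Their total variation distance tends to zero.

**Membership in the model.** Condition each law on the event $|t\sum_{j\in T}X_j|\le1$. By Hoeffding's inequality its complement has probability at most $2e^{-c/\tau}$, which is smaller than every power of $n^{-1}$. Conditioning preserves model (3) and the arrays. It also preserves (S9), with a smaller constant, and the total variation conclusion.

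Assumption 1(ii) now holds. Before conditioning, $X$ given $Z$ has independent bounded coordinates, with variances tending to one and mean vector of Euclidean norm $o(1)$. Assumption 1(iii) therefore holds with absolute constants, and continues to hold after conditioning. The conditioned $P^T$ are regular, and the conditioned $Q^T$ belong to $\mathcal M_n$.

**Conclusion.** Honesty and (S9) give $Q^T(L>\theta-cA_0\tau^{1/2})\le\alpha+o(1)$, uniformly in $T$. The same bound holds under the mixture of the $P^T$, and hence under at least one of them. Since $A_0\tau^{1/2}=c_1\min(J^{1/2}\tau,\tau^{5/6})$, the theorem follows. ∎
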